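\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convergence of classical multi-network inflation\\
from the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Gitton's theorem that postselected inflation converges to the set of distributions compatible with a classical multi-network scenario.
The idea is to shuffle the possible values of a source and deal them out to as many copies of the network as they can supply.
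The inflation constraint makes the outcomes of these copies pairwise independent, so the weak law of large numbers applies.
This replaces both steps of the earlier proofs: a finite de Finetti approximation, and the extraction of one component from the resulting mixture.
The bound we obtain has no unspecified remainder, and its leading coefficient grows as the square root of the number of sources rather than linearly.
For the hierarchy of Navascu\'es and Wolfe, the same argument gives a bound that does not depend on the number of sources.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Causal compatibility.}
In a classical network, independent sources send random values to agents, and each agent computes an outcome from the values received.
One would like to know which joint distributions of outcomes can be produced in this way.
Gitton \cite{Git22} posed the question for \emph{multi-network scenarios}, in which several networks are considered at once and prescribed agents must use the same strategy.
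The set of compatible distributions is not convex in general, and it is natural to approximate it from outside by sets whose membership problem is a linear program.

\paragraph{Methods.}
The inflation technique of Wolfe, Spekkens and Fritz \cite{WSF19} supplies such approximations.
Navascu\'es and Wolfe \cite{NW20} proved that they converge, with an error $O(n^{-1/2})$ at order $n$.
Gitton reformulated the technique as \emph{postselected inflation} and proved convergence for all multi-network scenarios, with an explicit constant \cite[Theorem~8]{Git22}.
Related completeness results concern a different classical hierarchy \cite{Fra20}, quantum tree networks \cite{XKR26}, and constrained de Finetti hierarchies \cite{Pla26}.

The simplest convergence proofs for classical inflation that we know of are those of \cite{NW20} and \cite{Git22}, and they share a plan.
Suppose that $p$ passes the inflation test.
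One first shows that $p\otimes p$ is close to a mixture of products $q\otimes q$ with each $q$ compatible, which is a finite de Finetti theorem.
One then shows that such a mixture has a component $q$ close to $p$.
For this second step, \cite{NW20} lifts the polynomial $\norm{q-p}_2^2$ to a linear function of two-copy distributions, while \cite{Git22} proves a dedicated inequality, its ``main lemma''.

\paragraph{Objectives.}
Our aim is to prove Gitton's theorem at full strength without either step.
We never approximate a two-copy distribution.
We use the inflation constraint exactly, as the statement that certain samples are pairwise independent, and compute the variance of their frequencies.
Besides this variance, the proof uses only the inequalities of Jensen and Cauchy--Schwarz and one union bound.
In the setting of \cite{NW20}, the union bound is not needed either.

The ingredients have earlier sources.
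Reading a deterministic solution of the inflation as a model of the original network is due to \cite{NW20}, and our candidate models are the same as in \cite{Git22}.
Writing an average over tuples of distinct indices as an expected average over disjoint blocks, and then applying Jensen's inequality, is Hoeffding's device for $U$-statistics \cite[Section~5]{Hoe63}.
The union bound is the usual comparison of sampling with and without replacement, as in \cite{DF80,LS06}; the earlier proofs apply this comparison to two copies of the network, and we apply it to one.
Frequency estimates are also combined with convexity in \cite{KR05}.
Our contribution is the observation that the two-copy inflation constraint is all that Hoeffding's device needs, and that the device then proves convergence directly.

\paragraph{Outline.}
Section~\ref{sec:compat} fixes the notation, and section~\ref{sec:motivation} shows the idea on an example.
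Section~\ref{sec:formal} defines postselected inflation and states the results, whose proofs are in appendix~\ref{app:proofs}.
The convergence proof is section~\ref{app:convergence}, and it depends on no other result.
Section~\ref{sec:fanout} treats the hierarchy of \cite{NW20}.

\section{Causal compatibility}
\label{sec:compat}

We restate the definitions of \cite{Git22}, using random variables in place of tensor diagrams.
We write $[n]=\{1,\dots,n\}$.

\subsection{Network scenarios}

A multi-network scenario has $K$ strategies and $C$ networks.
Strategy $k$ has $r_k$ inputs and a finite set $O_k$ of outcomes.
Network $c$ has $S_c\geq1$ sources and $P_c$ agents.
Its agent $j$ uses strategy $\nu_c(j)\in[K]$ and reads an ordered list $\mu_c(j)$ of $r_{\nu_c(j)}$ distinct sources.

A \emph{strategy tuple} over a set $X$ is a list $A=(A_1,\dots,A_K)$ of functions $A_k:X^{r_k}\to O_k$.
When the sources of network $c$ take the values $x\in X^{S_c}$, the joint outcome is
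\begin{equation}
F_c(A,x):=\Big(A_{\nu_c(j)}\big(x|_{\mu_c(j)}\big)\Big)_{j=1}^{P_c},
\end{equation}
where $x|_{\mu_c(j)}$ lists the entries of $x$ that agent $j$ reads.
The number of possible joint outcomes is $d_c:=\prod_j|O_{\nu_c(j)}|$.
The scenario is fixed from now on.

\subsection{Compatible distributions}

\begin{definition}
A list of distributions $(p_c)_{c=1}^C$ belongs to the \emph{compatible set} $\cL$ if there is a strategy tuple $A$ over $[0,1]$ such that, for every $c$, the outcome $F_c(A,x)$ has law $p_c$ when $x$ is uniform on $[0,1]^{S_c}$.
\end{definition}

As in \cite{Git22}, strategies over $[0,1]$ are taken to be Riemann integrable.
Nothing below changes if all measurable strategies are allowed.

A strategy tuple over $[n]$ will be called a \emph{table}.
For a table $A$, let $q_c^A$ be the law of $F_c(A,x)$ when $x$ is uniform on $[n]^{S_c}$.
Then
\begin{equation}
\label{eq:table}
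(q_c^A)_{c=1}^C\in\cL,
\end{equation}
because the agents can round each input $\alpha\in[0,1]$ to $\max(1,\lceil n\alpha\rceil)$ and consult the table.
The resulting strategies are step functions, and they are the same in all the networks.

\section{Postselected inflation: motivation}
\label{sec:motivation}

Consider the first network of Gitton's Correlated Sleeper example.
It has three sources $\alpha,\beta,\gamma$ and two agents, who use one binary strategy and output $A(\alpha,\beta)$ and $A(\alpha,\gamma)$.
A table is an $n\times n$ matrix of bits.
The inflation test with two copies asks for a \emph{random} table with the following property: if we draw six cards from a deck labelled $1,\dots,n$ and give three to each copy of the network, the two joint outcomes are independent and have the target law $p$.

The test uses six cards, but we are free to go on dealing.
For $n=9$ we might get the hands $(4,1,7)$, $(9,2,5)$ and $(3,8,6)$, with outcomes
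\[
(A_{41},A_{47}),\qquad (A_{92},A_{95}),\qquad (A_{38},A_{36}).
\]
In general there are $\lfloor n/3\rfloor$ hands, and any two of them are distributed like the two hands of the test.
The outcomes are therefore pairwise independent samples of $p$, and for large $n$ their frequencies are typically close to $p$.

Now fix the table and average these frequencies over the shuffle.
By convexity, this cannot increase the expected distance to $p$.
The average is the outcome distribution of the table on a single random hand.
It differs from the compatible distribution $q^A$ only because independent sources occasionally take equal values.

\section{Postselected inflation: formal aspects}
\label{sec:formal}

\subsection{Definition}

For $tS\leq n$, a \emph{deal of $t$ hands of size $S$ from $[n]$} is a list $x_1,\dots,x_t\in[n]^S$, chosen uniformly among the lists whose $tS$ entries are all distinct.
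Any $\ell$ of its hands, taken at fixed distinct positions, form a deal of $\ell$ hands, since every choice of these hands has the same number of completions.

\begin{definition}[Postselected inflation]
\label{def:inflation}
Let $m\geq1$ and $n\geq m\max_cS_c$.
A list $(p_c)_{c=1}^C$ belongs to $\cI(n,m)$ if there is a random table $A$ over $[n]$ such that, for every $c$,
\begin{equation}
\label{eq:inflation}
\big(F_c(A,x_1),\dots,F_c(A,x_m)\big)\quad\text{has law}\quad p_c^{\otimes m},
\end{equation}
where $x_1,\dots,x_m$ is a deal of hands of size $S_c$ from $[n]$, independent of $A$.
\end{definition}

This is Definition~5 of \cite{Git22}.
There, a global source is sent to all the agents, and each of its values determines a table.
The other $mS_c$ sources are uniform on $[n]$ and postselected on being distinct, so they form a deal.

\subsection{Results}

The first two statements are Theorems~6 and~7 of \cite{Git22}.
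We include them for completeness, with Gitton's constructions.
The convergence proof uses neither.

\begin{theorem}[Certification]
\label{th:certification}
For all $n,m$ as in Definition~\ref{def:inflation}, we have $\cL\subseteq\cI(n,m)$.
\end{theorem}

\begin{theorem}[Hierarchy]
\label{th:hierarchy}
If $(n,m)$ and $(n',m')$ are as in Definition~\ref{def:inflation}, with $n\geq n'$ and $m\geq m'$, then $\cI(n,m)\subseteq\cI(n',m')$.
\end{theorem}

For the main theorem, let $\delta_c$ be the probability that $S_c$ independent uniform elements of $[n]$ are not all distinct.
A union bound over pairs gives
\begin{equation}
\label{eq:birthday}
2\delta_c\leq\frac{S_c(S_c-1)}{n}.
\end{equation}

\begin{theorem}[Convergence]
\label{th:convergence}
Let $m\geq2$, $n\geq m\max_cS_c$ and $(p_c)_{c=1}^C\in\cI(n,m)$. Then
\begin{equation}
\label{eq:main}
\inf_{(q_c)\in\cL}\ \frac1C\sum_{c=1}^C\norm{p_c-q_c}_1
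\ \leq\
\frac1C\sum_{c=1}^C\left(\sqrt{\frac{d_c}{\lfloor n/S_c\rfloor}}+2\delta_c\right)
\ \leq\
\sqrt{\frac{4}{nC}\sum_{c=1}^Cd_cS_c^2}\,.
\end{equation}
\end{theorem}

Under the same hypotheses, Theorem~8 of \cite{Git22} bounds the same infimum by
\begin{equation}
\label{eq:gitton}
\sqrt{\frac{12}{nC}\sum_{c=1}^Cd_cS_c\big(S_c-\tfrac12\big)}+O\big(n^{-3/2}\big).
\end{equation}
Since $4S^2\leq8S(S-\frac12)$ for $S\geq1$, Theorem~\ref{th:convergence} implies \eqref{eq:gitton}, with $8$ in place of $12$ and without the remainder.
The middle expression in \eqref{eq:main} is sharper.
For a single network it is asymptotic to $\sqrt{dS/n}$, which is smaller than \eqref{eq:gitton} by a factor $\sqrt{12S-6}$.

We also recover Corollary~9 of \cite{Git22}.

\begin{corollary}
\label{cor:convergence}
Let $m\geq2$ and $n_0=m\max_cS_c$.
With the closure taken in the metric $C^{-1}\sum_c\norm{p_c-q_c}_1$,
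\begin{equation}
\cL\subseteq\bigcap_{n\geq n_0}\cI(n,m)\subseteq\overline{\cL}.
\end{equation}
\end{corollary}

\section{Application: fanout inflation}
\label{sec:fanout}

Consider a single network in which every agent has a strategy of their own, and drop the index $c$.
The fanout inflation of order $n$ has $n$ copies of each source, and one copy of each agent for every choice of copies of that agent's sources.
An assignment of outcomes to all these agents is exactly a table.
A distribution $p$ passes the test of order $n$ in \cite[Section~III\,B]{NW20} if there is a random table $A$ such that
\begin{enumerate}
\item[(i)] the law of $A$ is unchanged when the copies of each source $s$ are relabelled by a permutation $\pi_s$ of $[n]$, for any $\pi_1,\dots,\pi_S$;
\item[(ii)] the $n$ diagonal outcomes $F(A,(i,\dots,i))$, $i\in[n]$, have joint law $p^{\otimes n}$.
\end{enumerate}
Each source now has its own deck, so the term $2\delta$ disappears.

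\begin{proposition}
\label{prop:fanout}
If $p$ passes the fanout test of order $n$, then some $q\in\cL$ satisfies
\begin{equation}
\norm{p-q}_2^2\leq\frac{1-\norm{p}_2^2}{n}.
\end{equation}
\end{proposition}

\begin{proof}
Choose $\pi_1,\dots,\pi_S$ uniformly, independently of one another and of $A$, and put $x_i=(\pi_1(i),\dots,\pi_S(i))$.
Let $\hat p$ be the empirical distribution of $F(A,x_1),\dots,F(A,x_n)$.
By (i) and (ii), these outcomes have joint law $p^{\otimes n}$.
Each $x_i$ is uniform on $[n]^S$, so $\E[\hat p\mid A]=q^A$.
Jensen's inequality gives
\[
\E\norm{q^A-p}_2^2\leq\E\norm{\hat p-p}_2^2=\sum_a\frac{p(a)(1-p(a))}{n}=\frac{1-\norm{p}_2^2}{n}.
\]
Some table does at least as well as the average, and $q^A\in\cL$ by \eqref{eq:table}.
\end{proof}

The corresponding estimate in \cite{NW20} is $O(S/n)$.
This special case of the argument is short enough that it may have been noticed before, and we claim no priority for it.

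\section{Outlook}

Gitton remarked that his bound does not improve as $m$ grows.
The present proof shows why two copies already go so far: they provide $\lfloor n/S_c\rfloor$ pairwise independent samples, and the variance of a frequency does not distinguish pairwise from full independence.

\paragraph{Faster convergence?}
We have improved the dependence on the number of sources, but not the exponent of $n$.
The proof only tries the models $q^A$, and it does not decide whether other compatible models lie much closer to $p$.

\begin{thebibliography}{WSF19}
\addcontentsline{toc}{section}{References}

\bibitem[DF80]{DF80}
P.~Diaconis and D.~Freedman,
\emph{Finite exchangeable sequences},
Ann.\ Probab.\ \textbf{8} (1980), 745--764.

\bibitem[Fra20]{Fra20}
T.~C.~Fraser,
\emph{A combinatorial solution to causal compatibility},
arXiv:1902.07091.

\bibitem[Git22]{Git22}
V.~Gitton,
\emph{Outer approximations of classical multi-network correlations},
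arXiv:2202.04103.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
J.\ Amer.\ Statist.\ Assoc.\ \textbf{58} (1963), 13--30.

\bibitem[KR05]{KR05}
R.~K\"onig and R.~Renner,
\emph{A de Finetti representation for finite symmetric quantum states},
J.\ Math.\ Phys.\ \textbf{46} (2005), arXiv:quant-ph/0410229.

\bibitem[LS06]{LS06}
L.~Lov\'asz and B.~Szegedy,
\emph{Limits of dense graph sequences},
J.\ Combin.\ Theory Ser.\ B \textbf{96} (2006), 933--957.

\bibitem[NW20]{NW20}
M.~Navascu\'es and E.~Wolfe,
\emph{The inflation technique completely solves the causal compatibility problem},
J.\ Causal Inference \textbf{8} (2020), arXiv:1707.06476.

\bibitem[Pl\'a26]{Pla26}
M.~Pl\'avala,
\emph{Tomography shows that the de Finetti hierarchy is complete for global inequality constraints},
arXiv:2612.05103.

\bibitem[WSF19]{WSF19}
E.~Wolfe, R.~W.~Spekkens and T.~Fritz,
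\emph{The inflation technique for causal inference with latent variables},
J.\ Causal Inference \textbf{7} (2019), arXiv:1609.00672.

\bibitem[XKR26]{XKR26}
X.~Xu, I.~Klep and M.-O.~Renou,
\emph{Quantum inflation and source-transfer hierarchies are complete for tree networks},
arXiv:2609.19310.

\end{thebibliography}

\appendix

\section{Postselected inflation: proofs}
\label{app:proofs}

\subsection{Certification}

\begin{proof}[Proof of Theorem~\ref{th:certification}]
Let $B$ be a strategy tuple over $[0,1]$ that realizes $(p_c)$.
Take $\lambda_1,\dots,\lambda_n$ independent and uniform on $[0,1]$, and set $A_k(i_1,\dots,i_{r_k}):=B_k(\lambda_{i_1},\dots,\lambda_{i_{r_k}})$.
Any fixed deal selects $mS_c$ of the $\lambda_i$ with distinct indices, and these are independent and uniform.
So \eqref{eq:inflation} holds conditionally on each deal, and hence on average.
\end{proof}

\subsection{Hierarchy}

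\begin{proof}[Proof of Theorem~\ref{th:hierarchy}]
Let $A$ satisfy \eqref{eq:inflation} for $(n,m)$.
Take a uniform injection $\iota:[n']\to[n]$ independent of $A$, and let $A'$ be the table that applies $\iota$ to every input and then consults $A$.
The image under $\iota$ of an independent deal of $m'$ hands from $[n']$ is a deal of $m'$ hands from $[n]$.
So \eqref{eq:inflation} for $A'$ is the marginal of \eqref{eq:inflation} for $A$ on the first $m'$ hands.
\end{proof}

\subsection{Convergence}
\label{app:convergence}

\begin{proof}[Proof of Theorem~\ref{th:convergence}]
Let $A$ be a random table satisfying \eqref{eq:inflation}.
By \eqref{eq:table}, the infimum in \eqref{eq:main} is at most $C^{-1}\sum_c\E\norm{q_c^A-p_c}_1$.
We bound each term separately, so we fix $c$ and drop it from the notation.

Deal $t:=\lfloor n/S\rfloor\geq2$ hands $x_1,\dots,x_t$ of size $S$, independently of $A$.
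Let $\hat p(a)$ be the fraction of hands with $F(A,x_i)=a$, and put $u^A:=\E[\hat p\mid A]$.

Any two of these hands are distributed like the first two hands in \eqref{eq:inflation}.
The outcomes $F(A,x_i)$ are therefore pairwise independent with law $p$, so $\hat p(a)$ has mean $p(a)$ and variance $p(a)(1-p(a))/t$.
By the inequalities of Jensen and Cauchy--Schwarz,
\begin{equation}
\label{eq:lln}
\E\norm{u^A-p}_1\ \leq\ \sum_a\E\,|\hat p(a)-p(a)|\ \leq\ \sum_a\sqrt{\frac{p(a)}{t}}\ \leq\ \sqrt{\frac dt}\,.
\end{equation}

A single hand is a uniform element of $[n]^S$ conditioned on having distinct entries, an event of probability $1-\delta$.
For each table, $u^A$ is the law of the outcome on such a hand.
Hence $q^A=(1-\delta)u^A+\delta v^A$ for some distribution $v^A$, and $\norm{q^A-u^A}_1\leq2\delta$.
Together with \eqref{eq:lln}, this gives
\[
\E\norm{q^A-p}_1\leq\sqrt{d/t}+2\delta,
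\]
which proves the first inequality of \eqref{eq:main}.

The second inequality is arithmetic.
Using $\delta^2\leq\delta$, then $t\geq n/(2S)$ and \eqref{eq:birthday}, and finally $d+S-1\leq dS$,
\[
\Big(\sqrt{d/t}+2\delta\Big)^2\leq\frac{2d}{t}+8\delta\leq\frac{4S(d+S-1)}{n}\leq\frac{4dS^2}{n}.
\]
The mean over $c$ is at most the root mean square, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convergence}]
The first inclusion is Theorem~\ref{th:certification}.
A list in the intersection satisfies \eqref{eq:main} for every $n\geq n_0$, so its distance to $\cL$ is zero.
\end{proof}

\end{document}
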